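\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}

\title{\LARGE \bf Fault Diagnosis in Stochastic Discrete Event Systems with Multiple Delays:\\ A Latency Gap for Irreducible Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly a fault can be diagnosed when a stochastic discrete event system reports over several first-in first-out channels, without timestamps and with worst-case delays of up to $d$ steps.
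The healthy and faulty modes are finite irreducible Markov chains that use every channel.
The verdict must be correct with probability at least $1-\varepsilon$, where $0<\varepsilon<1/2$, whatever events preceded the current mode.
For any number of channels, we prove that the least diagnosis latency is either linear in $d$ or at least quadratic (possibly infinite).
For two channels, we give a necessary and sufficient condition for linear latency, verifiable in polynomial time for rational probabilities.
Linear latency is undecidable for five channels, and for two channels if no error is allowed.
For two channels, it is also undecidable whether the latency is finite at one given $d$.
\end{abstract}

\section{INTRODUCTION}

A diagnoser for a discrete event system (DES) infers a fault from the events that the sensors report \cite{sampath}.
In a networked plant these reports arrive late, and the designer needs to know what the lateness costs.
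Wang, Baldi, Yu and Yin \cite{wang} formalize the question for one channel: given a delay bound $d$ and a number $K$, they verify whether every fault is diagnosed within $K$ steps.
They name multiple delays and stochastic models among the directions left open.
This paper takes the two together and asks how the least feasible $K$, called the \emph{latency}, grows with $d$.

One first-in first-out (FIFO) channel only postpones the observation, whereas several channels also scramble it.
For logical DES, there are verification methods for given delay bounds \cite{qiu,nunes,wangdist}, which store delay information in the state of a verifier.
With unbounded delays, diagnosability is undecidable already for two sites \cite{sengupta}.
For stochastic DES \cite{thorsley} without delays, diagnosability with arbitrarily small error is decidable in polynomial time \cite{bertrand}, by way of the distinguishability of labelled Markov chains \cite{chen}.
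That theory uses the order of all observed events, which is the information that multiple delays destroy.

We model the healthy and faulty modes by finite irreducible Markov chains that use every channel.
The delays are worst-case and there are no timestamps.
The diagnoser must identify the current mode with error probability at most $\varepsilon\in(0,1/2)$, regardless of the earlier history.
In this setting we prove three results.
\begin{itemize}
\item For any number of channels, the latency is either $O(d+\log(1/\varepsilon))$ or $\Omega(d^2)$ (Theorem~\ref{Tgap}). Linear and quadratic growth both occur, and no order of growth between them does.
\item For two channels, the latency is linear exactly when the modes differ in the ratio of their report rates, in the frequency of a word on one channel, or in the covariance of two word counts across the channels. For rational probabilities, this is decidable in polynomial time (Theorem~\ref{Ttwo}).
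\item Linear latency becomes undecidable if there are five channels, or if $\varepsilon=0$. Finiteness of the latency at one given $d$ is undecidable as well (Theorem~\ref{Tund}).
\end{itemize}
For two channels, tolerating an arbitrarily small error therefore turns an undecidable question into a tractable one.
Moreover, the tractable question concerns all delay bounds at once, while fixing the bound, as is usual for logical DES, leads to undecidability.

The closest techniques come from sequence alignment, whose link with directed polymers is described in \cite{hwa}.
Positive divergence between pair hidden Markov models is proved in \cite{arribas} under additional assumptions, such as different mean directions.
Jeong and Pernice \cite{jeong} distinguish the output of a deletion channel with uniform input from an independent string, with exponentially small error, using block correlations and a union bound over coarse alignments.
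We use this coarse-graining idea, which is also standard for polymers \cite{lacoin}.
Here it must work for two arbitrary modes, both of which may correlate many streams, and it must be matched by a converse.
The steps that achieve this are an induction over partitions of the channels (Lemma~\ref{Lsep}) and an inequality showing that covariances capture all that matters for two channels (Lemma~\ref{Lcov}).

Section~\ref{S2} sets up the model.
Section~\ref{S3} defines the latency and proves the gap.
Section~\ref{S4} gives the verification method for two channels, Section~\ref{S5} establishes its limits, and Section~\ref{S6} concludes.

\section{Preliminaries}\label{S2}

The finite event set $E$ is partitioned into the unobservable events $E_{uo}$ and sets $E_1,\dots,E_m$, whose union is $E_o$.
An occurrence of an event in $E_i$ is a \emph{report}, sent over channel $i$.
The $i$th \emph{stream} of an event sequence is its projection onto $E_i$.

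A \emph{mode} is a stochastic automaton
\begin{equation}
G=(X,E,(M_e)_{e\in E}),
\end{equation}
where $X$ is finite and $M_e(x,x')$ is the probability that a step from $x$ generates $e$ and leads to $x'$.
Put $M=\sum_{e\in E}M_e$ and $M_i=\sum_{e\in E_i}M_e$.
\emph{Throughout, $M$ is irreducible and $M_i\neq0$ for $i=1,\dots,m$.}
Periodicity, nondeterminism and unobservable cycles are allowed.

Let $\PP_x$ be the law of the run $e_1e_2\cdots$ from $x$, and let $\bp>0$ be the stationary row vector.
The vector $\bn(t)=(n_1(t),\dots,n_m(t))$ counts the reports in the first $t$ steps.
The \emph{rate vector} $\lambda$ has entries $\lambda_i=\bp M_i\one>0$.
Two modes are \emph{parallel} if their rate vectors are proportional.
In that case $\Lambda$ denotes the common direction, scaled so that $\max_i\Lambda_i=1$.
Thus $\Lambda=\alpha\lambda$, where $\alpha\geq1$ depends on the mode.

We write $\|\cdot\|$ for the $\ell^1$ norm and compare vectors entrywise.
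Positive constants $c,C$ may depend on the modes and change between occurrences.
Along a sequence, $a\ll b$ means $a/b\to0$, and $O_P$ denotes boundedness in probability.

By the Poisson equation, a centered additive functional of a finite Markov chain with one closed class is a martingale with bounded increments plus a bounded term.
It satisfies the strong law and the functional central limit theorem from every initial state \cite[Ch.~17]{meyn}, and Azuma's inequality gives
\begin{equation}\label{conc}
\PP_x\Big(\max_{t'\leq t}\|\bn(t')-t'\lambda\|\geq y\Big)\leq Ce^{-cy^2/t}.
\end{equation}
The limit theorems also apply to counts of fixed words in the streams, by adding the last few letters of each stream to the state.

\subsection{Illustrative example}

The following is a stochastic variation on the air heating unit of \cite{wang}.

\begin{example}\label{E1}(System model).
A temperature sensor reports low or high readings $a_0,a_1$ on channel 1, and a flow sensor reports $b_0,b_1$ on channel 2.
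The unit works in independent rounds.
With probability $1/3$ each, only the first sensor reports, only the second reports, or both report in turn.
Every reading is a fair bit, and two readings in one round agree with probability $(1+\theta)/2$, where $|\theta|<1$.
A leak in the duct changes $\theta$.
The fault alters neither the set of possible strings nor the law of either stream.
It shows only in pairs of readings from the same round, and the delays hide which pairs these are.
\hfill$\Box$
\end{example}

\section{Diagnosability with Multiple Delays}\label{S3}

We first define the latency. We then show that it is governed by whether the modes can be told apart when the alignment of their streams is only roughly known.

\subsection{Diagnosis Latency}

Let $d\geq1$ be an integer.
A report generated at step $t$ is delivered at an integer time in $[t,t+d]$.
Each channel preserves order, and simultaneous deliveries from different channels may arrive in any order.
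For $s\in E^*$, let $\Theta_d(s)\subseteq E_o^*$ be the set of strings that can have arrived by time $|s|$.
We use two consequences.
\begin{itemize}
\item[(D1)] A string $o\in\Theta_d(s)$ contains all reports of the first $|s|-d$ steps. Each prefix of $o$ consists of the reports of the first $t$ steps, with at most $d+1$ omitted, where $t$ is the delivery time of its last letter ($t=0$ for the empty prefix).
\item[(D2)] Suppose two infinite event sequences have the same streams, and corresponding reports occur at most $d$ steps apart. Then their prefixes of any equal length admit a common received string: deliver each report at the later of its two steps.
\end{itemize}

The plant runs in a healthy mode $G^H$ until the fault occurs, and then in a faulty mode $G^F$.

\begin{definition}\label{Dlat}
(Latency). For $0\leq\varepsilon<1/2$, let $K(d,\varepsilon)$ be the least $K\geq1$ for which some diagnoser $\delta:E_o^*\to\{H,F\}$ satisfies
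\begin{equation}\label{diag}
\PP^Y_x\big(\exists o\in\Theta_d(se_1\cdots e_K):\ \delta(o)\neq Y\big)\leq\varepsilon
\end{equation}
for both $Y\in\{H,F\}$, every state $x$ of $G^Y$, and every history $s\in E^*$.
If there is no such $K$, put $K(d,\varepsilon)=\infty$.
\end{definition}

\begin{remark}
As in \cite{wang}, the verdict must hold for all admissible delays.
By the Markov property, \eqref{diag} remains true at every horizon beyond $K$, because the first steps can be moved into the history.
It thus bounds the probability of a false alarm, or of a missed fault, at each time at which the current mode has lasted $K$ steps or more.
The history need not be a run of either mode, which covers start-up transients, repairs and stale reports.
The diagnoser therefore cannot rely on a one-off trace of the fault, or on an alignment of the streams inherited from start-up.
Our lower bounds use this requirement.
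\hfill$\Box$
\end{remark}

\begin{example}\label{E2}(Quadratic latency).
Let $E=\{a,b\}$, with one event per channel.
The healthy mode alternates $a$ and $b$, and the faulty mode tosses a fair coin.
By (D1), the difference between the numbers of $a$'s and $b$'s among the last $k$ received letters is within $O(d)$ of the same difference over the last $k$ steps.
The latter is at most $1$ in absolute value in the healthy mode, and of order $\sqrt{k}$ in the faulty mode.
Hence $K(d,\varepsilon)=O(d^2)$ for fixed $\varepsilon>0$.
Theorem~\ref{Tgap} will show that this order is exact, since the modes have the same rates and the same streams.
\hfill$\Box$
\end{example}

\subsection{Comparing Modes under Rough Alignment}

The \emph{window} $\omega_z$ of size $L$ at offset $z\in\NN^m$ consists of the letters numbered $z_i+1,\dots,z_i+L$ of each stream $i$.
A \emph{test} of size $L$ is a set $T\subseteq\prod_iE_i^L$, and $T@z$ is the event $\omega_z\in T$.
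A test is applied to a larger window by ignoring the later letters.

\begin{definition}\label{Deq}
(Equivalent modes). Let $U$ be uniform on $\{0,\dots,b-1\}^m$ and independent of the run.
Parallel modes are \emph{equivalent}, written $G\approx G'$, if, for all initial states, the total variation distance between their laws of $\omega_U$ tends to zero along every sequence with $L\to\infty$ and $\sqrt{L}\ll b\leq L$.
\end{definition}

The scale $\sqrt L$ is the distance by which the streams drift against each other within a window.

\begin{lemma}\label{Lamp}
The relation $\approx$ is an equivalence relation.
If $G,G'$ are parallel and $G\not\approx G'$, there is a sequence of tests $T$ of sizes $L\to\infty$, and of integers $b$ with $\sqrt L\ll b\leq L$, such that
\begin{equation}\label{local}
\PP_x(T@z)\to1,\qquad \PP'_{x'}(T@z)\to0,
\end{equation}
uniformly in $x$, $x'$ and $z\in[0,b]^m$.
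\end{lemma}

\begin{proof}
Symmetry and transitivity are clear.
For a test $T$, let $\phi(z)$ be the fraction of $y\in\{0,\dots,b-1\}^m$ for which $T@(z+y)$ holds. Then
\begin{equation}\label{lip}
|\phi(z)-\phi(z')|\leq\|z-z'\|/b.
\end{equation}
Let $\tau$ be the hitting time of a fixed state $x_0$.
Since $\EE_x\phi(\bn(\tau))=\EE_{x_0}\phi(0)$ and $\|\bn(\tau)\|\leq\tau$, we get
\begin{equation}\label{forget}
|\EE_x\phi(0)-\EE_{x_0}\phi(0)|\leq C/b
\end{equation}
for every $T$.
As $\EE_x\phi(0)=\PP_x(T@U)$, this proves reflexivity.

Suppose $G\not\approx G'$.
By \eqref{forget}, along some sequence of tests we have $\EE_x\phi(0)\to p$ and $\EE'_{x'}\phi(0)\to p'<p$ for all states.
Put $\Delta=3L/\min_i\Lambda_i$ and $z^j=\lfloor j\Delta\Lambda\rfloor$.
Choose $b'$ with $\sqrt L\ll b'\ll b$, fix $J$, and consider
\[
\Phi(z)=\frac1J\sum_{j=0}^{J-1}\phi(z+z^j),\qquad z\in[0,b']^m.
\]
In mode $G$, let $t_j=\lfloor j\Delta\alpha\rfloor$.
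By \eqref{conc} and \eqref{lip}, $\phi(z+z^j)-\phi(\bn(t_j))\to0$ in probability, uniformly in $z$.
The event $\bn(t_{j+1})\geq\bn(t_j)+2L\one$ has probability tending to one.
Multiplying $\phi(\bn(t_j))$ by its indicator gives a variable in $[0,1]$ that is determined by the first $t_{j+1}$ steps and has conditional mean $p+o(1)$ given the first $t_j$ steps.
Therefore $\EE_x(\Phi(z)-p)^2\leq1/J+o(1)$.
The same holds in $G'$ with $p'$.
The condition $\Phi>(p+p')/2$ is a test of size $O(JL)$.
Letting $J\to\infty$ slowly enough proves \eqref{local}, with $b'$ in place of $b$.
\end{proof}

The next lemma explains the exponent two. If $K\ll d^2$, the delays can conceal the entire drift between the streams.

\begin{lemma}\label{Llow}
If $G^H\approx G^F$ and $\varepsilon<1/2$, then $\inf_{d\geq1}K(d,\varepsilon)/d^2>0$.
\end{lemma}

\begin{proof}
Otherwise $K=K(d,\varepsilon)\ll d^2$ along a sequence $d\to\infty$.
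Let $\delta$ be the corresponding diagnoser, and put $L=\max(K,d)$ and $L_i=\lfloor L\Lambda_i\rfloor$.
Given a window, take the first $L_i$ letters of each part $i$ and merge them, placing the $j$th letter of part $i$ in the order of $j/\Lambda_i$ and breaking ties by $i$.
Let $T$ be the set of windows on whose merged string $\delta$ answers $H$.

Choose $b$ with $\sqrt L\ll b\ll d$. Fix either mode and $z\in[0,b]^m$.
Let $\tau=O_P(b)$ be the first step with $\bn(\tau)\geq z$.
Let $s$ list the reports generated up to $\tau$, omitting the first $z_i$ on channel $i$, and let $w$ be the run after $\tau$.
Then $\omega_z$ is the window of $sw$ at offset $0$.
Write $t_i(j)$ for the step of $sw$ that generates the $j$th report on channel $i$.
By \eqref{conc}, with probability tending to one,
\[
|s|\leq d/4,\qquad |t_i(j)-j/\lambda_i|\leq d/4\quad\text{for all $i$ and all } j\leq L_i+1.
\]
On this event, deliver report $j$ of channel $i$ at time $\lfloor j/\lambda_i+d/2\rfloor$ if $j\leq L_i$, and at time $t_i(j)+d$ otherwise.
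Put $t^*=\lfloor\alpha L+d/2\rfloor$.
The former reports arrive by $t^*$, and the latter arrive after $\alpha L+3d/4>t^*$.
These delays are admissible, so the merged string can be the string received at time $t^*$.

We have $t^*-|s|\geq K$.
Applying \eqref{diag} conditionally on the first $\tau$ steps shows that $\delta$ is correct on the merged string with probability at least $1-\varepsilon-o(1)$, uniformly in $z$.
Hence $\PP^H_x(T@U)-\PP^F_{x'}(T@U)\geq1-2\varepsilon-o(1)$, contradicting $G^H\approx G^F$.
\end{proof}

\subsection{Removing the Need for Alignment}

The tests of Lemma~\ref{Lamp} say nothing about offsets larger than $b$.
To obtain linear latency, we turn them into tests that are safe at every offset.

\begin{definition}\label{Dsep}
(Separation). A mode $G$ is \emph{separated from} $G'$ if there are $c>0$ and sets $\cA_\ell\subseteq\prod_iE_i^*$, each closed under extending any component at either end, such that for all large $\ell$
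\begin{align}
\PP_x(\text{the streams of }e_1\cdots e_\ell\text{ form a tuple in }\cA_\ell)&\geq1-e^{-c\ell},\label{sep1}\\
\PP'_{x'}(\omega_z\in\cA_\ell)&\leq L^me^{-c\ell},\label{sep2}
\end{align}
for all states, all offsets $z$ and all window sizes $L$.
\end{definition}

A badly aligned window falls into groups of parts that are generated at different times.
To describe this, let $\pi$ be a partition of the channels.
The mode $G_\pi$ has one copy of $G$ for each $S\in\pi$.
At each step it advances a uniformly chosen copy, and the reports of copy $S$ on channels outside $S$ are replaced by an unobservable event.
This mode is irreducible and parallel to $G$, and its streams are taken from independent runs of $G$, one for each $S\in\pi$.
Its window laws are products of marginals of window laws of $G$.
Writing $\pi\wedge\sigma$ for the coarsest common refinement, we therefore have
\begin{equation}\label{part}
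G\approx G'\ \Rightarrow\ G_\pi\approx G'_\pi,\qquad (G_\pi)_\sigma\approx G_{\pi\wedge\sigma}.
\end{equation}

Fix a mode $G'$ and a size $L$.
The \emph{span} of a factor of a stream is the real interval from the step of its first letter to the step of its last.
For a nonempty set $S$ of channels, the $S$-part $\omega^S_z$ of a window is \emph{connected} if the union of its spans is an interval.
Let $Z_S=\{z\in\NN^S:\min_iz_i=0\}$, and define the measure
\[
\nu_S(u)=\sum_x\sum_{z\in Z_S}\PP'_x(\omega_z^S=u\text{ and it is connected}),\qquad u\in\prod_{i\in S}E_i^L .
\]
An arbitrary offset reduces to one in $Z_S$ if we restart the run at the first step at which $n_i=z_i$ for some $i\in S$.
Thus, for all $x$ and $z$,
\begin{equation}\label{dom}
\PP'_x(\omega_z^S=u\text{ and it is connected})\leq\nu_S(u).
\end{equation}
There is also a constant $C_1$ such that
\begin{equation}\label{tail}
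\PP'_x(\omega_z^S\text{ is connected})\leq Ce^{-c\|z\|}\qquad\text{for }z\in Z_S,\ \|z\|\geq C_1L.
\end{equation}
Indeed, let $\tau_i$ be the number of steps from when $n_i$ reaches $z_i$ until it reaches $z_i+L$.
A connected part with $z\in Z_S$ ends by step $\sum_{i\in S}\tau_i$, but not before step $\|z\|$.
So some $\tau_i\geq\|z\|/m$, and \eqref{conc} applies.

For a partition $\sigma$, let $q_\sigma(T)$ be the supremum of the probability of $T@z$ in $G'_\sigma$ over all states and offsets.
Put $\nu_\sigma=\bigotimes_{S\in\sigma}\nu_S$.
Splitting the sums over offsets according to \eqref{tail} gives
\begin{equation}\label{nuq}
\nu_\sigma(T)\leq CL^m\big(q_\sigma(T)+e^{-cL}\big).
\end{equation}

In $G'_\pi$, we measure the spans in each of the independent runs by the steps of that run.
Within each run, the connected components of the union of the spans of a window are its \emph{clusters}.
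Their channel sets form a partition refining $\pi$.
The window is \emph{intact} if this partition is $\pi$, and \emph{broken} otherwise.
Let $\beta_\pi(T)$ be the sum of $\nu_\sigma(T)$ over the strict refinements $\sigma$ of $\pi$.
Finally, offsets $z^1,\dots,z^N$ form a \emph{chain} if $z^{j+1}\geq z^j+L\one$ for all $j$.

\begin{lemma}\label{Ldec}
In $G'_\pi$, from every initial state, the following hold with constants depending only on $m$.
\begin{itemize}
\item[(a)] A given window is broken and lies in $T$ with probability at most $C\beta_\pi(T)$.
\item[(b)] If $q_\pi(T),\beta_\pi(T)\leq\eta\leq1$, then all $N$ windows of a given chain lie in $T$ with probability at most $(C\eta^c)^N$.
\end{itemize}
\end{lemma}

\begin{proof}
Call two windows \emph{apart} if, in each run, no span of one meets a span of the other.
Fix $k$ windows of a chain.

Consider first the event that they are pairwise apart, broken, and in $T$.
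Their clusters are then disjoint intervals in each run.
List the channel sets of these clusters, run by run and in temporal order.
The list has at most $mk$ entries, so there are at most $C^k$ lists.
It determines the window to which each cluster belongs, since on every channel the windows occur in chain order.
Fix the list and the contents of the windows, and apply the strong Markov property at the end of each cluster.
The next cluster has not yet begun, so \eqref{dom} bounds its conditional probability.
Multiplying these bounds and summing over contents and lists gives $(C\beta_\pi(T))^k$.
The case $k=1$ is (a).

Consider next the event that the $k$ windows are pairwise apart, intact, and in $T$.
In every run, each window then ends before the next begins.
Stopping every run at the end of each window in turn bounds the probability by $q_\pi(T)^k$.

Among all $N$ windows, the first step of each span lies in at most $m-1$ other spans of its run.
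Hence at most $m^2N$ pairs of windows fail to be apart.
By Tur\'an's theorem, at least $N/(2m^2+1)$ windows are pairwise apart.
At least half of these are intact, or at least half are broken.
A union bound over the $2^N$ subsets proves (b), with $c=1/(4m^2+2)$.
\end{proof}

\begin{lemma}\label{Lcoarse}
Suppose that for every $\eta>0$ there are tests $T$ of arbitrarily large size $L$ with $q_\pi(T),\beta_\pi(T)\leq\eta$ and, in mode $G$, with $\PP_x(T@z)\geq0.99$ for all $x$ and all $z\in[0,\sqrt L]^m$.
Then $G$ is separated from $G'_\pi$.
\end{lemma}

\begin{proof}
Put $h=\lfloor\sqrt L\rfloor$, $\Delta=\lceil3L/\min_i\lambda_i\rceil$ and $N=\lfloor\ell/\Delta\rfloor$.
In a run of $G$, let $z^j$ be $\bn(j\Delta)$ rounded up to the grid $h\ZZ^m$.
Call $j$ \emph{successful} if the window at $z^j$ ends by step $(j+1)\Delta$ and lies in $T$.
For large $L$, this has conditional probability at least $0.9$ given the first $j\Delta$ steps.
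So at least half of $0,\dots,N-1$ are successful, except with probability $e^{-cN}$.
The successful offsets form a chain.

Let $Y_j=\|z^{j+1}-z^j-\Delta\lambda\|/h$.
Since $\Delta/h^2$ is bounded, \eqref{conc} bounds the conditional mean of $e^{Y_j}$ independently of $L$.
Hence there is $\rho$, independent of $L$ and $\eta$, such that
\begin{equation}\label{adm}
\sum_{j<N}Y_j\leq\rho N
\end{equation}
except with probability $e^{-N}$.
As $\sum_{k\in\ZZ}e^{-|k-a|}\leq3$ for every real $a$, at most $(3^me^\rho)^N$ grid sequences starting at $0$ satisfy \eqref{adm}.
A \emph{template} is a chain of $\lceil N/2\rceil$ offsets extracted from such a sequence.
There are at most $C^N$ templates, with $C$ independent of $L$ and $\eta$.

Let $\cA_\ell$ consist of the tuples of words into which some translate of some template fits, with all its windows in $T$.
This set is closed under extension, and the above proves \eqref{sep1}.
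A window of size $L'$ accommodates at most $(L')^m$ translates of each template.
By Lemma~\ref{Ldec}(b), it lies in $\cA_\ell$ with $G'_\pi$-probability at most $(L')^mC^N(C\eta^c)^{\lceil N/2\rceil}$.
Fix $\eta$ so that this is at most $(L')^me^{-N}$, and then fix $T$.
This proves \eqref{sep2}.
\end{proof}

\begin{lemma}\label{Lsep}
If two parallel modes are not equivalent, one of them is separated from the other.
\end{lemma}

\begin{proof}
We can name the modes $G,G'$ so that $G\not\approx G'_\pi$ for every partition $\pi$.
Otherwise $G\approx G'_\pi$ and $G'\approx G_\sigma$ for some $\pi,\sigma$.
By \eqref{part}, this gives $G'\approx G'_{\pi\wedge\sigma}$, and then $G\approx G'_\pi\approx G'_{\pi\wedge\sigma}\approx G'$, a contradiction.

We show that $G$ is separated from every $G'_\pi$, by induction from finer to coarser partitions.
The partition with one class gives the lemma.
Assume the claim for all strict refinements $\sigma$ of $\pi$, and let $\cA_\ell$ be the intersection of their separating sets.
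If there is no strict refinement, let $\cA_\ell$ contain all tuples.

Lemma~\ref{Lamp}, applied to $G$ and $G'_\pi$, gives tests $T_0$ with parameters $L,b$.
Choose $\ell$ with $\sqrt L\ll\ell\ll b$.
Let $T_1=\cA_\ell\cap\prod_iE_i^{2\ell}$, and let $T$ be the test of size $L$ that requires both $T_0$ and $T_1$.
We check the three hypotheses of Lemma~\ref{Lcoarse}.

First, let $z\in[0,\sqrt L]^m$.
In $G$, we have $\bn(\ell)\geq z$ with probability tending to one.
The window of size $2\ell$ at $z$ then contains all reports of steps $\ell+1,\dots,2\ell$.
By \eqref{sep1} and \eqref{local}, $\PP_x(T@z)\to1$ uniformly.

Second, \eqref{sep2} gives $q_\sigma(T)\leq q_\sigma(T_1)\leq(2\ell)^me^{-c\ell}$ for each strict refinement $\sigma$.
Since $\ell\gg\sqrt L$, \eqref{nuq} gives $\beta_\pi(T)\to0$.
Applied at size $2\ell$, it also gives $\beta_\pi(T_1)\to0$.

Third, to bound $q_\pi(T)$, restart each independent run so that the restriction $z_S$ lies in $Z_S$ for every $S\in\pi$.
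If $z\in[0,b]^m$, then $T_0@z$ has vanishing probability by \eqref{local}.
Otherwise some $\|z_S\|>b\gg\ell$.
By \eqref{tail}, the window of size $2\ell$ at $z$ is then broken with probability tending to one.
By Lemma~\ref{Ldec}(a), $T_1@z$ has probability at most $o(1)+C\beta_\pi(T_1)$.
These bounds are uniform, so $q_\pi(T)\to0$.
\end{proof}

\subsection{The Latency Gap}

We can now prove the first main result.

\begin{theorem}\label{Tgap}
Let $G^H,G^F$ be irreducible modes that each use all $m\geq1$ channels. Exactly one of the following holds.
\begin{itemize}
\item[(L)] There is $C$ such that $d<K(d,\varepsilon)\leq C(d+\log(1/\varepsilon))$ for all $d\geq1$ and $0<\varepsilon<1/2$.
\item[(Q)] For every $\varepsilon<1/2$, there is $c_\varepsilon>0$ such that $c_\varepsilon d^2\leq K(d,\varepsilon)\leq\infty$ for all $d\geq1$.
\end{itemize}
Case (Q) holds if and only if the modes are parallel and equivalent.
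\end{theorem}

\begin{proof}
If $K\leq d$, the empty string can be received in both modes, so $K(d,\varepsilon)>d$ always.
By Lemma~\ref{Llow}, it remains to treat modes that are not parallel or not equivalent.
For these we construct a diagnoser with error at most $Ce^{-cK}$ whenever $K\geq Cd$.
Let $\lambda_*$ be the least rate in either mode, and put $k=\lfloor\lambda_*K/2\rfloor$.

(\underline{Non-parallel modes}):
Fix a small $\gamma>0$ and let $d\leq\gamma K$.
By \eqref{conc}, except with probability $Ce^{-cK}$ we have $\|\bn(t)-t\lambda\|\leq\gamma K$ for all $t\leq K$.
More than $k$ reports of the current mode have then arrived.
By (D1), the channel counts of the last $k$ received letters are within $2d+1$ of $\bn(K)-\bn(t)$ for some $0\leq t\leq K$.
After division by $k$, they are within $O(\gamma)$ of $\lambda/\|\lambda\|$.
For small $\gamma$, this identifies the mode under all delays.

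(\underline{Parallel, inequivalent modes}):
By Lemma~\ref{Lsep}, name the modes so that $G$ is separated from $G'$.
Put $\ell=\lfloor k/2\rfloor$ and assume $\ell\geq d$.
The diagnoser keeps the last $k$ received letters of each channel (all of them if there are fewer), and answers $G$ exactly when this tuple lies in $\cA_\ell$.

Under all delays, the kept words contain the reports of steps $K-k+1,\dots,K-k+\ell$ of the current mode.
By \eqref{sep1}, the error in $G$ is at most $e^{-c\ell}$.
In $G'$, except with probability $Ce^{-cK}$, we have $n_i(K)\geq k+d$ for all $i$.
Under all delays, the kept words are then factors of the size-$K$ window at offset $0$ of the current run.
By closure under extension and \eqref{sep2}, the error is at most $Ce^{-cK}+K^me^{-c\ell}$.
\end{proof}

\section{Verification of Linear Latency for Two Channels}\label{S4}

Definition~\ref{Deq} refers to windows of unbounded size, so it cannot be checked directly.
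For $m=2$, we replace it by the equality of three functions computed by small weighted automata.

\subsection{The Profile of a Mode}

For $u=a_1\cdots a_k\in E_i^+$, let $N_u(t)$ count the occurrences of $u$ as a factor of stream $i$ within the first $t$ steps. Put
\[
R_i=(I-M+M_i)^{-1},\qquad W(u)=M_{a_1}R_iM_{a_2}\cdots R_iM_{a_k}.
\]
Here $M-M_i$ has spectral radius below one, and $R_i$ sums the paths that avoid $E_i$.
The almost sure frequency of $u$ in stream $i$ is
\begin{equation}\label{mu}
\mu_i(u)=\bp W(u)\one/\lambda_i.
\end{equation}
Extend all functions of words linearly to formal combinations.
Let $\Sigma_i=\sum_{a\in E_i}a$ and $\bar u=u-\mu_i(u)\Sigma_i$, so that $\bp W(\bar u)\one=0$.

\begin{definition}
(Profile). The \emph{profile} of a mode is $(\mu_1,\mu_2,\kappa)$, where
\[
\kappa(u,v)=\lim_{t\to\infty}\frac{\EE_{\bp}[N_{\bar u}(t)N_{\bar v}(t)]}{\lambda_1t},\qquad u\in E_1^+,\ v\in E_2^+.
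\]
\end{definition}

In the stationary run, consider the pairs formed by an occurrence of $u$ and an occurrence of $v$ whose spans meet and whose earliest step is step $1$.
Let $\Omega(u,v)$ be their expected number, which is finite by \eqref{tail}.
With $D=(I-M+\one\bp)^{-1}-\one\bp$, put
\[
\Gamma(u,v)=\Omega(u,v)+\bp W(u)DW(v)\one+\bp W(v)DW(u)\one .
\]

\begin{lemma}\label{Lcov}
The limit defining $\kappa$ exists, and $\lambda_1\kappa(u,v)=\Gamma(\bar u,\bar v)$.
Moreover, for a constant $C$ independent of $u,v$,
\begin{equation}\label{key}
|\lambda_1\kappa(u,v)-\Omega(u,v)|\leq C(|u|+|v|)\,\mu_1(u)\mu_2(v).
\end{equation}
\end{lemma}

\begin{proof}
Expand $N_{\bar u}(t)N_{\bar v}(t)$ as a sum over pairs of occurrences.
The pairs whose spans meet contribute $t\,\Omega(\bar u,\bar v)+o(t)$ to the expectation.
Let $W_j$ be the part of $W$ that comes from paths of $j$ steps; it decays exponentially in $j$.
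The pairs in which the occurrence on channel 1 ends before the other begins contribute
\[
\sum_{j,k\geq1}\sum_{g\geq0}(t-j-k-g+1)_+\;\bp W_j(\bar u)M^gW_k(\bar v)\one .
\]
Write $M^g=(M^g-\one\bp)+\one\bp$.
The series $\sum_g(M^g-\one\bp)$ has bounded partial sums and Ces\`aro sum $D$, so the first part gives $t\,\bp W(\bar u)DW(\bar v)\one+o(t)$.
Up to an exponentially small error, the second part is
\[
\frac12\sum_{j,k}(t-j-k+2)(t-j-k+1)\,\big(\bp W_j(\bar u)\one\big)\big(\bp W_k(\bar v)\one\big).
\]
By centering, only the monomial $jk$ survives the summation, so this is $O(1)$.
The opposite order is symmetric, which proves the formula.

Since $\bp>0$, \eqref{mu} bounds every entry of $W(u)$ by $C\mu_1(u)$, and likewise for $v$.
Thus all terms of $\Gamma(\bar u,\bar v)$ involving $D$ are $O(\mu_1(u)\mu_2(v))$.
Next, $\Omega(u,\Sigma_2)$ counts the reports on channel 2 inside the span of $u$.
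It is a sum of $|u|-1$ terms, each obtained from $\bp W(u)\one$ by replacing one $R_1$ with $R_1M_2R_1$.
Every nonzero entry of $R_1M_2R_1$ is nonzero in $R_1$, so $R_1M_2R_1\leq CR_1$.
Hence $\Omega(u,\Sigma_2)\leq C|u|\mu_1(u)$, and symmetrically $\Omega(\Sigma_1,v)\leq C|v|\mu_2(v)$.
Expanding $\Omega(\bar u,\bar v)$ gives \eqref{key}.
\end{proof}

By \eqref{key}, the covariance detects any set of pairs of words that the mode often generates together but that independent streams very rarely produce.

\subsection{Verification of Linear Latency}

A \emph{two-tape weighted automaton} has rational weights and reads one letter from one tape in each transition.
Its value on $(u,v)$ is the total weight of the accepting paths that read this pair.
Equality of the functions of two such automata is decidable \cite{harju}, even in randomized polynomial time \cite{worrell}.
We use the theorem of \cite{arvind} that, for any fixed number of tapes, it is decidable in deterministic polynomial time.

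\begin{theorem}\label{Ttwo}
Let $m=2$, and let $G^H,G^F$ be irreducible modes that each use both channels.
Then (L) holds if and only if the modes differ in the ratio $\lambda_2/\lambda_1$ or in their profiles.
For rational transition probabilities, this can be decided in deterministic polynomial time.
\end{theorem}

\begin{proof}
By Theorem~\ref{Tgap}, the first claim amounts to showing that parallel modes are inequivalent exactly when their profiles differ.

(\underline{Sufficiency}):
Take $b=\lfloor L^{2/3}\rfloor$ in Definition~\ref{Deq}.
If some $\mu_i(u)$ differs, the frequency of $u$ in $\omega_U$ has different limits in the two modes.
Otherwise, pick $u,v$ on which $\kappa$ differs.
Count $\bar u$ in the first $\lfloor L\Lambda_1\rfloor$ letters of the first part of $\omega_U$, and $\bar v$ in the first $\lfloor L\Lambda_2\rfloor$ letters of the second.
In probability, both stretches begin at step $o(L)$ and end at step $\alpha L+o(L)$.
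By the functional central limit theorem, the two counts divided by $\sqrt L$ converge to a Gaussian pair with covariance $\alpha\lambda_1\kappa(u,v)=\Lambda_1\kappa(u,v)$.
In either case, one statistic of $\omega_U$ has different limit laws in the two modes, so they are inequivalent.

(\underline{Necessity}):
Suppose the modes are inequivalent and have the same $\mu_1,\mu_2$.
By Lemma~\ref{Lsep}, name them so that $G$ is separated from $G'$.
Put $T=\cA_\ell\cap(E_1^\ell\times E_2^\ell)$, and write $\kappa(T)$ and $\Omega(T)$ for sums over $(u,v)\in T$.
We make three estimates as $\ell\to\infty$.

The number $(\mu_1\otimes\mu_2)(T)$ is the limit of the averages of $\PP'_{x'}(T@z)$ over growing squares of offsets.
By \eqref{sep2}, it is at most $\ell^2e^{-c\ell}$.

Each pair counted by $\Omega'$ is a connected window with offset in $Z_{\{1,2\}}$.
Hence $\Omega'(T)\leq\nu_{\{1,2\}}(T)\to0$, by \eqref{nuq} and \eqref{sep2}.

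In the stationary run of $G$, the event $e_1\in E_1$ has probability $\lambda_1$.
On this event, the first span of $\omega_0$ contains $[1,\ell]$, so it meets the second span except with probability $o(1)$.
Also $T@0$ holds except with probability $o(1)$, by \eqref{sep1}.
Hence $\Omega(T)\geq\lambda_1-o(1)$.

Summing \eqref{key} over $T$ in each mode gives $\kappa(T)\geq1-o(1)$ and $\kappa'(T)\to0$.
Thus $\kappa\neq\kappa'$.

(\underline{Algorithm}):
The quantities $\bp,\lambda,R_i,D$ are found by solving rational linear systems.
The matrix formulas give weighted automata with $O(|X|)$ states for $\mu_1$, $\mu_2$ and the last two terms of $\Gamma$.

For $\Omega$, simulate the mode from $\bp$ with one flag per channel, whose value is \emph{waiting}, \emph{open} or \emph{closed}.
A report on a waiting channel may be skipped or read, a report on an open channel must be read, and all other events are skipped.
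After a report is read, the flag of its channel is set nondeterministically to open or closed.
Accept the paths that lead from two waiting flags to two closed flags and have an open flag at every intermediate state.
These paths correspond bijectively to the pairs counted by $\Omega$.
The moves that read nothing preserve the flags and have matrix $M-\sum_{i\text{ open}}M_i$, of spectral radius below one.
They are removed by a matrix inversion.

So $\Gamma$ has an automaton with $O(|X|)$ states.
Automata for $\Gamma(u,\Sigma_2)$ and $\Gamma(\Sigma_1,v)$ follow by allowing exactly one letter on the tape concerned and erasing it.
By Lemma~\ref{Lcov},
\[
\lambda_1\kappa(u,v)=\Gamma(u,v)-\mu_1(u)\Gamma(\Sigma_1,v)-\Gamma(u,\Sigma_2)\mu_2(v)+\Gamma(\Sigma_1,\Sigma_2)\mu_1(u)\mu_2(v).
\]
Sums are realized by disjoint union, and the product of a function of $u$ with a function of $v$ by concatenation.
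Thus $\kappa$ also has an automaton with $O(|X|)$ states, computable in polynomial time.
It remains to compare the rate ratios and apply \cite{arvind} three times.
\end{proof}

\begin{remark}
(Complexity analysis).
The procedure builds no observer, stores no delays, and involves neither $d$ nor $\varepsilon$.
It decides the order of the latency only.
We claim no polynomial bound on the constant in (L) or on the size of the diagnoser.
\hfill$\Box$
\end{remark}

\begin{example}(Verifying linear latency).
In Example~\ref{E1}, a round contributes $\frac13\cdot\frac\theta4$ to the covariance of the centered counts of $a_1$ and $b_1$.
It contains $2/3$ reports on channel 1 on average, so $\kappa(a_1,b_1)=\theta/8$.
Every change of $\theta$ is therefore diagnosed with latency $O(d+\log(1/\varepsilon))$, although $K(d,0)=\infty$ and neither sensor alone carries any information about the fault.
\hfill$\Box$
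\end{example}

\section{Limits of Verification}\label{S5}

Theorem~\ref{Ttwo} concerns two channels, positive error, and all delay bounds together.
We now vary each of these in turn.

\begin{theorem}\label{Tund}
Given two irreducible modes with rational probabilities that each use all $m$ channels, the following are undecidable:
\begin{itemize}
\item[(a)] whether (L) holds, for any fixed $m\geq5$;
\item[(b)] whether $K(d,0)=O(d)$, for $m=2$;
\item[(c)] whether $K(d,\varepsilon)<\infty$, for $m=2$ and any fixed $d\geq1$ and $0<\varepsilon<1/2$.
\end{itemize}
\end{theorem}

Part (a) uses the second-moment method for polymers in three transverse dimensions \cite{bolthausen}.
It also uses the competition between rare large weights and the cost of locating them, known from heavy-tailed environments \cite{viveros}.

\begin{proof}
(\underline{Part (a)}):
It suffices to take $m=5$, since further channels can carry constant streams.
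Given morphisms $g,h:A^*\to B^*$, it is undecidable whether $g(u)=h(u)$ for some $u\in A^+$ \cite{post}.
Let $r\geq2$ be an integer, chosen below.
A \emph{digit} is an element of $\ZZ/r^7\ZZ$.

Both modes generate independent blocks, each with a label $(u,v)\in A^+\times B^*$.
With probability $r^{-4}$, a block is \emph{genuine}.
Then $u$ has uniform letters, it continues after each letter with probability $r^{-4}$, and $v=g(u)$.
Otherwise the block is a \emph{decoy}.
Its label is then drawn by a random walk on a trim two-tape automaton for the rational relation $\{(u,v):u\in A^+,\ v\neq h(u)\}$ \cite{fischer}.
The walk chooses uniformly among the outgoing transitions and, in a final state, the option to stop.

Channel 5 reports $v\#$.
Channel 1 reports $u\#$, with a digit attached to each letter of $u$.
For each letter of $u$, channels 2, 3 and 4 also report one digit each.
Before the block, each of these three channels independently reports an \emph{extra} digit with probability $1/2$.
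In $G^H$, all digits are independent and uniform.
The mode $G^F$ differs only in genuine blocks, where the four digits of each letter are conditioned to have sum zero.
Both modes are finite and irreducible, and they have equal rates.
The probability $p(u)$ of a genuine block with word $u$ satisfies
\[
(2|A|r^4)^{-|u|}\leq p(u)\leq(|A|r^4)^{-|u|}.
\]

\emph{Suppose there is no solution.}
Then every $(u,g(u))$ also occurs as a decoy label, with probability $p'(u)\geq\gamma^{|u|}$.
Here $\gamma>0$ is computable from $g,h$ and independent of $r$.
Start both modes at a block boundary.
Consider the law of the streams when the zero-sum constraints are imposed in the first $N$ blocks only, and let $V_N$ be its density with respect to $G^H$.
Given the streams, $V_N$ is an average over the hidden data, namely which blocks are genuine and where the extra digits lie.
The quantity averaged is the product, over all constraints, of $r^7$ times the indicator of the constraint.

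To compute $\EE^HV_N^2$, take two copies of the hidden data, independent given the labels.
Averaging over the digits gives the number of linear dependencies, with coefficients in $\ZZ/r^7\ZZ$, among the constraints of the two copies.
In a dependency, channel 1 forces the two coefficients of each letter to be opposite.
On each of channels 2, 3 and 4, the letters with nonzero coefficient must occupy the same set of positions in both copies.
Positions increase with the letter, so each such letter has the same positions in both copies.
Thus a block contributes a factor $r^{7|u|}$ if it is genuine in both copies and the three cumulative counts of extra digits agree. Otherwise it contributes $1$.

Averaging over labels and genuine blocks gives $\EE^HV_N^2\leq\EE\chi^{\mathcal R}$, where
\[
\chi=1+\sum_{u\in A^+}\frac{p(u)^2r^{7|u|}}{p(u)+p'(u)}\leq1+\sum_{n\geq1}(\gamma r)^{-n},
\]
and $\mathcal R$ counts the returns to zero of the difference between the two vectors of extra-digit counts.
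This difference is a fixed, genuinely three-dimensional random walk.
It is transient, so $\mathcal R$ is geometric with an absolute parameter.
Hence $\sup_N\EE^HV_N^2<\infty$ once $\gamma r$ exceeds an absolute constant.

Each block reports on every channel, so the size-$N$ window at $0$ is determined by the first $N$ blocks.
By Cauchy--Schwarz, $\PP^F(T@0)\leq C\,\PP^H(T@0)^{1/2}$ for every test $T$.
Separation in either direction would give tests with $\PP^F(T@0)\to1$ and $\PP^H(T@0)\to0$, so it is impossible.
By Lemma~\ref{Lsep} and Theorem~\ref{Tgap}, (Q) holds.

\emph{Suppose $u$ is a solution}, and put $p=p(u)$.
Call a block \emph{marked} if its label is $(u,g(u))$.
Every marked block is genuine.
Take a window of size $L$ and put $N=\lfloor c_1L\rfloor$, with $c_1>0$ small.
Given starting positions on channels 1 and 5, one can read off the labels, the first $N$ marked blocks, and the numbers $k_1,\dots,k_N$ of blocks needed to reach each from the previous one (from the start, for $k_1$).
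The digits of the marked blocks are then located by starting positions on channels $i=2,3,4$ and by the numbers $J_{ij}$ of extra digits in these $N$ stretches.
Let $T$ accept if all $N|u|$ sums vanish for some choice of the five starting positions and some $J$ with
\begin{equation}\label{junk}
\sum_{i,j}\big|J_{ij}-\lfloor k_j/2\rfloor\big|\leq12N/\sqrt p.
\end{equation}

Let $b=\lfloor L^{2/3}\rfloor$.
In $G^F$, start at the first block boundary with $\bn\geq U$.
The next $N$ marked blocks lie in $\omega_U$ with probability tending to one.
For the true $J$, each term of \eqref{junk} has mean at most $\EE\sqrt{k_j}\leq p^{-1/2}$.
By Markov's inequality, $\PP^F(T@U)\geq3/4-o(1)$.

Since $\sum_{k\in\ZZ}e^{-|k|\sqrt p}\leq3/\sqrt p$, at most $(3e^4/\sqrt p)^{3N}$ arrays satisfy \eqref{junk}.
In $G^H$, each candidate passes with probability $r^{-7N|u|}$. Therefore
\[
\PP^H(T@U)\leq L^5\Big((3e^4)^3(2|A|)^{3/2}\,r^{6}/r^{7}\Big)^{N|u|},
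\]
which tends to zero if $r\geq2(3e^4)^3(2|A|)^{3/2}$.
The modes are then inequivalent, and (L) holds.
An integer $r$ meeting the requirements of both cases is computable from $g,h$, which proves (a).

(\underline{Part (b)}):
No algorithm separates the finite sets of Wang tiles that admit a doubly periodic tiling from those that cannot tile the plane \cite{gurevich}.
A \emph{cyclic row} is a nonempty row of matching tiles whose two end colors also match.
We may assume that one exists, since otherwise no tiling exists.
Let $G^H$ generate arbitrary cyclic rows, each followed by a marker whose north and south sides have one new color.
For each tile or marker, it reports the north color on channel 1 and then the south color on channel 2.
Let $G^F$ draw uniform colors and report each on channel 1 and then on channel 2.

Given a periodic tiling, $G^H$ can list one period of each row, moving upward.
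Its second stream is then a fixed word $v$ followed by a copy of its first stream.
The mode $G^F$, with history $v$, can produce the same two streams, with corresponding reports a bounded number of steps apart.
By (D2), $K(d,0)=\infty$ for large $d$.

If there is no tiling, then by compactness some $n\times n$ square cannot be tiled.
Suppose one string can be received after $K$ steps of either mode, and let $\tau_1,\tau_2,\dots$ be the tiles and markers of the healthy run.
Compare the streams of the two runs from their right ends, using (D1).
This gives an integer $k$ with $|k|=O(d)$ such that the north color of $\tau_j$ is the south color of $\tau_{j+k}$, for $K/2-O(d)$ consecutive values of $j$.
The middle $2n$ of these symbols contain either $n$ consecutive tiles or a whole cyclic row with the markers on both sides.
If $K\geq Cnd$, the translates of this segment by $0,k,\dots,(n-1)k$ have their markers in the same places and match vertically.
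Stacking them, and repeating the rows horizontally in the cyclic case, tiles an $n\times n$ square.
This is impossible, so the received string determines the mode, and $K(d,0)=O(d)$.

(\underline{Part (c)}):
It is undecidable whether a probabilistic automaton with rational probabilities accepts some word $u$ with probability $p(u)>1/2$ \cite{paz,gimbert}.
Let both modes generate independent blocks
\[
\#\,u\,a^{(j+1)d}\,b\,a^{(4-j)d},
\]
where $\#,a,b$ are new letters and $u$ has uniform letters and geometric length.
Only $b$ is sent on channel 2.
The mode $G^H$ simulates the automaton on $u$, and takes $j=3$ on acceptance and $j=1$ otherwise.
The mode $G^F$ takes $j=0$ or $j=2$ with equal probability.

If $p(u)\leq1/2$ for all $u$, couple the modes so that they use the same words $u$.
Give the pairs of indices $(3,2)$, $(1,2)$ and $(1,0)$ the probabilities $p(u)$, $1/2-p(u)$ and $1/2$.
By (D2), the coupled runs always admit a common received string.
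The two error probabilities sum to at least one, so $K(d,\varepsilon)=\infty$.

Suppose instead that $p(u)>1/2$.
Each $b$ is received after the part $\#u$ of its block and before the next $\#$, preceded by between $jd$ and $(j+2)d$ of that block's $a$'s.
Call the block \emph{late} if this number is at least $3d$.
Blocks with $j=3$ are always late, and blocks with $j=0$ never are.
Among the last $\lfloor cK\rfloor$ completely received blocks, with $c$ small, consider those with word $u$.
By the strong law, with probability tending to one and under all delays, the late fraction is at least $p(u)-o(1)$ in $G^H$ and at most $1/2+o(1)$ in $G^F$.
Hence $K(d,\varepsilon)<\infty$.
\end{proof}

\section{Conclusion}\label{S6}

We studied diagnosis over several delayed FIFO channels, for irreducible stochastic modes that use every channel and for verdicts that must not depend on the earlier history.
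With positive error probability, the latency is either linear or at least quadratic in the delay bound.
For two channels, rate ratios, word frequencies and cross-covariances determine which case holds, and they can be compared in polynomial time.
For five channels no algorithm decides the case.
This paper does not settle verification for three or four channels, the possible orders of growth above $d^2$, or the corresponding questions for prognosis.

\begin{thebibliography}{99}

\bibitem{sampath} M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis, ``Diagnosability of discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol. 40, no. 9, pp. 1555--1575, 1995.

\bibitem{wang} J. Wang, S. Baldi, W. Yu, and X. Yin, ``Fault diagnosis and prognosis in partially-observed discrete event systems with delayed observations,'' arXiv:2608.06295, 2026.

\bibitem{qiu} W. Qiu and R. Kumar, ``Distributed diagnosis under bounded-delay communication of immediately forwarded local observations,'' \emph{IEEE Trans. Syst., Man, Cybern. A}, vol. 38, no. 3, pp. 628--643, 2008.

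\bibitem{nunes} C. E. V. Nunes, M. V. Moreira, M. V. S. Alves, L. K. Carvalho, and J. C. Basilio, ``Codiagnosability of networked discrete event systems subject to communication delays and intermittent loss of observation,'' \emph{Discrete Event Dyn. Syst.}, vol. 28, no. 2, pp. 215--246, 2018.

\bibitem{wangdist} J. Wang, S. Baldi, W. Yu, and X. Yin, ``Distributed fault diagnosis in discrete event systems with transmission delay impairments,'' \emph{IEEE Trans. Autom. Control}, 2024; arXiv:2608.06035.

\bibitem{sengupta} R. Sengupta and S. Tripakis, ``Decentralized diagnosability of regular languages is undecidable,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.

\bibitem{thorsley} D. Thorsley and D. Teneketzis, ``Diagnosability of stochastic discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol. 50, no. 4, pp. 476--492, 2005.

\bibitem{bertrand} N. Bertrand, S. Haddad, and E. Lefaucheux, ``Accurate approximate diagnosability of stochastic systems,'' in \emph{Proc. LATA}, 2016.

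\bibitem{chen} T. Chen and S. Kiefer, ``On the total variation distance of labelled Markov chains,'' in \emph{Proc. CSL-LICS}, 2014; arXiv:1405.2852.

\bibitem{hwa} T. Hwa and M. L\"assig, ``Similarity detection and localization,'' \emph{Phys. Rev. Lett.}, vol. 76, 1996; arXiv:cond-mat/9511072.

\bibitem{arribas} A. Arribas-Gil, E. Gassiat, and C. Matias, ``Parameter estimation in pair-hidden Markov models,'' \emph{Scand. J. Statist.}, vol. 33, 2006; arXiv:math/0509280.

\bibitem{jeong} R. Jeong and F. Pernice, ``The random subsequence model and uniform codes for the deletion channel,'' arXiv:2604.07234, 2026.

\bibitem{lacoin} H. Lacoin, ``New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$,'' \emph{Commun. Math. Phys.}, vol. 294, 2010.

\bibitem{meyn} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.

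\bibitem{harju} T. Harju and J. Karhum\"aki, ``The equivalence problem of multitape finite automata,'' \emph{Theoret. Comput. Sci.}, vol. 78, 1991.

\bibitem{worrell} J. Worrell, ``Revisiting the equivalence problem for finite multitape automata,'' in \emph{Proc. ICALP}, 2013.

\bibitem{arvind} V. Arvind, A. Chatterjee, and P. Mukhopadhyay, ``Trading determinism for noncommutativity in Edmonds' problem,'' in \emph{Proc. IEEE FOCS}, 2024.

\bibitem{bolthausen} E. Bolthausen, ``A note on the diffusion of directed polymers in a random environment,'' \emph{Commun. Math. Phys.}, vol. 123, 1989.

\bibitem{viveros} R. Viveros, ``Directed polymer in $\gamma$-stable random environments,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 57, 2021.

\bibitem{post} E. L. Post, ``A variant of a recursively unsolvable problem,'' \emph{Bull. Amer. Math. Soc.}, vol. 52, 1946.

\bibitem{fischer} P. C. Fischer and A. L. Rosenberg, ``Multitape one-way nonwriting automata,'' \emph{J. Comput. Syst. Sci.}, vol. 2, 1968.

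\bibitem{gurevich} Yu. Sh. Gurevich and I. O. Koryakov, ``Remarks on Berger's paper on the domino problem,'' \emph{Siberian Math. J.}, vol. 13, 1972.

\bibitem{paz} A. Paz, \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{gimbert} H. Gimbert and Y. Oualhadj, ``Probabilistic automata on finite words: Decidable and undecidable problems,'' in \emph{Proc. ICALP}, 2010, pp. 527--538.

\end{thebibliography}

\end{document}
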